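# Blind Identifiability of Binary Matrix Decompositions with an Unknown Post-Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary post-nonlinear mixture is a matrix $\boldsymbol X=\Phi(\boldsymbol W\boldsymbol H^{\mathsf T})$, where $\boldsymbol W$ and $\boldsymbol H$ are binary with $K$ columns. Boolean, XOR and one-bit quantized mixtures are special cases. We study whether $\boldsymbol X$ determines its factors when $\Phi$ is *unknown and arbitrary*. If both factors contain all $2^K$ row patterns and $K\ge4$, they are determined up to column order if and only if $\Phi(0)\ne\Phi(1)$ and $\Phi$ is not a function of parity on $\{0,\dots,K-1\}$. We then treat independent Bernoulli($p$) factors, for large $K$ and with high probability. For $p=1/2$, square matrices of polynomial size are identifiable exactly when $\Phi(t+2)\ne\Phi(t)$ for some $t$ within $O(\sqrt{K\ln K})$ of $K/4$. For fixed $p<1/2$, the true decomposition is the unique sparsest one at polynomial size as soon as $\Phi$ is nonconstant in the corresponding window around $p^2K$. The same conclusion holds for Boolean mixtures with $p$ of order $K^{-1/2}$. Under XOR noise, a penalized least-squares fit recovers almost all rows of the factors. The polynomial exponents are not optimized, and no efficient algorithm is claimed.

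**Keywords:** Binary source separation, post-nonlinear mixture, blind identifiability, Boolean factorization, one-bit quantization

## 1. Introduction

A discrete measurement often depends on the *number* of active sources through a response that loses information. A switch reports whether this number is positive, a comparator whether it exceeds a level, and a parity check whether it is odd. Miron, Diop, Larue, Robin and Brie [1] wrote Boolean matrix factorization in this way, as a product of binary matrices followed by a nonlinearity, and studied when the sources are unique.

Existing uniqueness results for binary sources fix the mixing law in advance. The linear law is treated in [2, 3], the OR law in [1, 4, 5, 6], and the XOR law in [7]. For random symmetric OR mixtures, polynomial-time recovery is known with a nearly linear number of sources [8]. Algorithms for other prescribed logical laws are given in [9]. One-bit and single-index matrix completion [10, 11] estimate the matrix approximately, under a known or monotone link.

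In source separation, however, the post-nonlinear model is used precisely because the response is *not* known. For continuous sources, independence identifies a linear mixture except in the Gaussian case [12], and this extends, under further assumptions, to unknown invertible nonlinearities [13, 14]. That theory does not apply to a response which reduces a count to one bit. Could a Boolean mixture be explained equally well by different sources passed through a different response? Which responses destroy the identity of the sources?

**Contributions:** We answer these questions with no regularity assumption on the true response or on its competitors.

- When all source patterns are observed, we classify the identifiable responses completely (Theorem 3.1). Among responses that detect a single active source, the only exceptions are parity and, for $K\ge4$, parity with its last value altered.
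- For uniformly random factors, polynomially many rows and columns suffice, and we characterize the responses for which this holds (Theorem 4.1 and Proposition 4.1). Parity again plays the role of the Gaussian distribution.
- For Bernoulli factors of fixed density below $1/2$, choosing the sparsest decomposition removes even this exception. The same rule identifies sparse Boolean mixtures.
- The results for random factors are stable under model errors and XOR noise (Theorem 4.2 and Corollary 5.1).

As far as we know, these are the first exact identifiability results for binary matrix decompositions with an arbitrary unknown response. They rest on one observation. If we keep only the columns in which a given source is inactive, the rows of the complete mixture become equal in pairs. We show that only true sources can cause this collapse.

Section 2 presents the model. Section 3 treats complete factors and Section 4 random factors. Section 5 deals with noise, and Section 6 concludes.

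**Notation:** A *pattern* is an element of $\{0,1\}^K$, identified with its support. Rows of $\boldsymbol W$ are denoted by $x$ and rows of $\boldsymbol H$ by $y$. We write $|x|$ for the number of ones, $x\cdot y$ for the integer inner product, $e_l$ for a unit pattern and $\oplus$ for addition modulo 2. The Bernoulli($p$) product measure, on any set of coordinates, is $\mu$. We put $L=\sqrt{K\ln K}$.

## 2. Binary post-nonlinear decompositions

A *$K$-term decomposition* of an $N\times M$ matrix $\boldsymbol X$ is a triple $(\Phi,\boldsymbol W,\boldsymbol H)$ such that

$$\boldsymbol X=\Phi(\boldsymbol W\boldsymbol H^{\mathsf T}),\qquad \boldsymbol W\in\{0,1\}^{N\times K},\quad \boldsymbol H\in\{0,1\}^{M\times K}.\tag{1}$$

The *response* $\Phi$ maps $\{0,\dots,K\}$ to an arbitrary alphabet and acts entrywise. We call $t$ a *jump* of $\Phi$ if $\Phi(t+1)\ne\Phi(t)$, and a *break* if $\Phi(t+2)\ne\Phi(t)$. A break at $t$ implies a jump at $t$ or $t+1$. A response has no break exactly when it depends only on parity.

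| Mixture | $\Phi(t)$ | Jumps | Breaks |
|---|---|---|---|
| Linear | $t$ | all | all |
| Boolean | $\min(t,1)$ | $0$ | $0$ |
| One-bit quantized | $\mathbf 1[t\ge\theta]$ | $\theta-1$ | $\theta-2,\ \theta-1$ |
| XOR | $t\bmod 2$ | all | none |

Table 1: Some binary post-nonlinear mixtures

**Definition 2.1 (Blind uniqueness).** *The decomposition (1) is* blindly unique *if every $K$-term decomposition $(\Phi',\boldsymbol W',\boldsymbol H')$ of $\boldsymbol X$ satisfies $\boldsymbol W'=\boldsymbol W\boldsymbol P$ and $\boldsymbol H'=\boldsymbol H\boldsymbol P$ for some permutation matrix $\boldsymbol P$. It is the* unique sparsest *decomposition if this holds whenever $\omega(\boldsymbol W',\boldsymbol H')\le\omega(\boldsymbol W,\boldsymbol H)$, where*

$$\omega(\boldsymbol W,\boldsymbol H)=\frac1N\sum_{i,k}\boldsymbol W_{ik}+\frac1M\sum_{j,k}\boldsymbol H_{jk}.$$

When the factors agree, $\Phi'=\Phi$ on every count that occurs in the data. Competitors with fewer terms are covered by adding zero columns. We call the rows of $\boldsymbol W'$ and $\boldsymbol H'$ the *labels* of the rows and columns of $\boldsymbol X$.

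As a toy example, let both factors have rows $00,10,01,11$. The Boolean and XOR mixtures are

$$\begin{pmatrix}0&0&0&0\\0&1&0&1\\0&0&1&1\\0&1&1&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0&0&0\\0&1&0&1\\0&0&1&1\\0&1&1&0\end{pmatrix}.$$

The first decomposition is blindly unique, by Theorem 3.1 below. In the second, any two nonzero rows can serve as the sources.

Uniqueness cannot be checked one source at a time, even for a known response. The $3\times3$ matrix with zero diagonal and ones elsewhere has Boolean rank three. In its decomposition into rows, each term is determined by the other two, yet its columns give a different decomposition. Thus the sufficiency part of [1, Theorem 3.3] fails as stated, and we do not use it.

## 3. Uniqueness when all patterns are observed

We first assume that every combination of sources occurs, in the spirit of the factorial sampling condition of [15]. Large samples from any source distribution of full support have this property. A related classification for sets of one fixed size is that of the automorphism groups of merged Johnson graphs [16].

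**Theorem 3.1 (Blind uniqueness: a necessary and sufficient condition).** *Let $K\ge2$, and suppose that $\boldsymbol W$ and $\boldsymbol H$ each contain all $2^K$ patterns. The decomposition (1) is blindly unique if and only if*

1. *$\Phi(0)\ne\Phi(1)$, and*
2. *$\Phi$ has a break $t$, which must satisfy $t\le K-3$ when $K\ge4$.*

*Proof. The sufficient condition.* By condition 1, the unit columns distinguish all row patterns. Hence $\boldsymbol X$ has $2^K$ distinct rows, and likewise $2^K$ distinct columns. A competitor has only $2^K$ labels, so its labels define bijections $\pi,\sigma$ of $\{0,1\}^K$ with

$$\Phi(x\cdot y)=\Phi'(\pi(x)\cdot\sigma(y)).$$

Only $x=0$ gives a constant row, so $\pi(0)=0$ and $\Phi'(0)=\Phi(0)$. Also $\Phi'(1)\ne\Phi'(0)$, since different labels give different rows.

Fix $k$, and put $v=\pi^{-1}(e_k)$ and $m=|v|$. The row $v$ takes two values, and

$$B:=\{y:\sigma(y)_k=0\}=\{y:\Phi(v\cdot y)=\Phi(0)\}$$

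contains half of the patterns. Two rows agree on $B$ exactly when their labels agree outside coordinate $k$. Thus each $x$ has exactly one partner $\tau x\ne x$ that agrees with it on $B$.

Suppose that $m\ge2$. For $j\notin v$ we have $e_j\in B$, so $x$ and $\tau x$ agree outside $v$. The set $B$ is invariant under permutations of the coordinates in $v$, so $\tau$ commutes with them. Considering the permutations that fix $x$, we find that $\tau x\cap v$ is one of $\emptyset$, $v$, $x\cap v$ and $v\setminus x$. The patterns with $x\cap v\in\{\emptyset,v\}$ are therefore paired among themselves. Since $\tau$ is an involution without fixed points, $\tau x=x\oplus v$ for every $x$.

Let $S=\{c\le m:\Phi(c)=\Phi(0)\}$. Take $y$ with $c\in S$ ones inside $v$ and $r$ ones outside. Take $x$ containing all $r$ outside ones and exactly $j$ inside ones. Comparing $x$ with $x\oplus v$ gives

$$\Phi(r+j)=\Phi(r+c-j)\qquad(c\in S,\ \ 0\le j\le c,\ \ 0\le r\le K-m).\tag{2}$$

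If both $c$ and $c+1$ were in $S$, then (2) would give $\Phi(1)=\Phi(c)=\Phi(0)$. So the subsets of $v$ with size in $S$ form half of the $m$-cube and contain no edge. The cube is regular and connected, so they form one side of its bipartition. Thus $S$ consists of the even numbers up to $m$.

If $m=K$, then $\Phi$ has no break, because the row $v$ takes only two values. If $m<K$, then (2) with $j=0$ gives $\Phi(r+c-2)=\Phi(r+c)$ for all even $2\le c\le m$ and all $r\le K-m$. For even $m$ this excludes every break. For odd $m$ we have $K\ge4$, and it excludes every break $t\le K-3$. Each case contradicts condition 2.

Hence $v=e_{l(k)}$ for a permutation $l$, and $\sigma(y)_k=y_{l(k)}$. Reading the column $e_{l(k)}$ now gives $\pi(x)_k=x_{l(k)}$.

*The necessary condition.* If $\Phi(0)=\Phi(1)$, a zero row of $\boldsymbol W$ can be replaced by $e_1$. Next, for disjoint patterns $u,v$, the bijections

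$$x\mapsto x+(x\cdot u)v,\qquad y\mapsto y+(y\cdot v)u\pmod 2\tag{3}$$

preserve the parity of $x\cdot y$. If $\Phi$ has no break, take $u=e_1$ and $v=e_2$. If $K\ge4$ and the only break is $K-2$, take $u=e_1+e_2$ and $v=e_3+e_4$. Both maps then fix the all-ones pattern, so they also preserve the event $x\cdot y=K$. In either case $\boldsymbol X$ is unchanged while the weight of $e_1$ changes. ∎

The sufficiency proof uses only that a competing entry depends on the coordinatewise product of its two labels. The competitor may therefore use any combining function of the $K$ sources, as in [9].

## 4. Uniqueness for random factors

Theorem 3.1 needs exponentially many rows. We now let the entries of $\boldsymbol W$ and $\boldsymbol H$ be independent Bernoulli($p$) variables. Fix $a\ge1$ and consider three regimes.

- **Uniform:** $p=1/2$, and $\Phi$ has a break within $aL$ of $K/4$.
- **Biased:** $p\in(0,1/2)$ is fixed, and $\Phi$ has a jump within $aL$ of $p^2K$.
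- **Sparse:** $p=\sqrt{\lambda/K}$ with $\lambda>0$ fixed, and $\Phi$ has a jump $t\le a$.

The first two regimes contain one-bit quantizers with a level near the mean count. The third contains Boolean mixtures with $\lambda$ sources per entry on average. In each regime, $t_1$ denotes the given jump, or a jump supplied by the given break.

Constants may depend on $a$ and on the fixed $p$ or $\lambda$, but not on $\Phi$. We take $K$ large. "With high probability" means with probability tending to one as $K\to\infty$, uniformly in $\Phi$, $N$ and $M$.

### 4.1. The uniqueness and stability conditions

**Theorem 4.1 (Blind uniqueness at polynomial size).** *In each regime there is a constant $C$ with the following property. Suppose that*

$$K^C\le N,M\le e^{K^{1/4}},\qquad \max(N,M)\le\min(N,M)^{3/2}.$$

*With high probability, (1) is blindly unique in the uniform regime, and is the unique sparsest decomposition in the biased and sparse regimes.*

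At these sizes every row has many active sources, so conditions based on pure rows, such as [1, Corollary 3.1], do not apply. For fixed $p$, the assumptions on $\Phi$ are also necessary.

**Proposition 4.1 (A necessary condition).** *Fix $p\le1/2$, let $N,M\ge K$, and put $u=\sqrt{K\ln(NM)}$. If $\Phi$ has no jump within $u$ of $p^2K$, then $\boldsymbol X$ is constant with high probability. If $p=1/2$ and $\Phi$ has no break within $u$ of $K/4$, then with high probability (1) is not blindly unique.*

*Proof.* By Hoeffding's inequality, all entries of $\boldsymbol W\boldsymbol H^{\mathsf T}$ lie within $u$ of $p^2K$, except with probability $2/(NM)$. This proves the first claim. In the second case $\boldsymbol X$ is a function of $\boldsymbol W\boldsymbol H^{\mathsf T}\bmod 2$. Apply (3) with the patterns $e_1,e_2$, and use that function as the competing response. The new column of the first factor equals a column of $\boldsymbol W$ with probability at most $K2^{-N}$. ∎

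Thus, for a sequence of responses and uniform factors, some polynomial size $N=M=K^C$ gives blind uniqueness if and only if the nearest break is at distance $O(L)$ from $K/4$. For biased factors and sparsest decompositions, the same holds with jumps near $p^2K$.

Theorem 4.1 will follow from a stability result.

**Theorem 4.2 (Stability).** *In each regime, for every $b\ge1$ there are constants $c,C$ such that the following holds with high probability when $N,M\ge K^C$. Let $(\Phi',\boldsymbol W',\boldsymbol H')$ be any $K$-term triple that reproduces all but a fraction $K^{-c}$ of the entries of $\boldsymbol X$. In the biased and sparse regimes, assume also that $\omega(\boldsymbol W',\boldsymbol H')\le\omega(\boldsymbol W,\boldsymbol H)+K^{-c}$. Then, for some permutation matrix $\boldsymbol P$, the matrices $\boldsymbol W'$ and $\boldsymbol H'$ agree with $\boldsymbol W\boldsymbol P$ and $\boldsymbol H\boldsymbol P$ in all but a fraction $K^{-b}$ of their rows.*

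### 4.2. Two properties of inner products

Call a pattern $x$ *$\delta$-separated* if

$$\mu\{y:\Phi(x\cdot y)\ne\Phi'(z\cdot y)\}\ge\delta\quad\text{for every }z\ne x\text{ and every response }\Phi'.$$

Write $\operatorname{dev}(x)=\big||x|-pK\big|$ and $J(D)=D^2/(2p(1-p)K)$.

**Lemma 4.1 (Separation).** *In the sparse regime, every $x$ with $pK/2\le|x|\le2pK$ is $K^{-1}$-separated. In the other regimes, put $D_0=300aL/p$. If $D_0\le D\le K^{2/3}$, $\operatorname{dev}(x)\le D$ and $z\ne x$, then for every $\Phi'$,*

$$\mu\{y:\operatorname{dev}(y)\le 2D/3,\ \ \Phi(x\cdot y)\ne\Phi'(z\cdot y)\}\ge K^{-1}e^{-0.55J(D)}.\tag{4}$$

*Consequently, in each regime and for every $b$, there is an $s$ such that all patterns in a weight window of measure at least $1-K^{-b}$ are $K^{-s}$-separated.*

*Proof.* If some $l$ lies in $x\setminus z$, pair each $y$ having $y_l=0$ with $y+e_l$. Otherwise choose $l\in x$ and $m\in z\setminus x$, and pair each $y$ having $(y_l,y_m)=(0,1)$ with $y+e_l-e_m$. Within a pair, $z\cdot y$ is constant and $x\cdot y$ increases by one. If the first value is $t_1$, at least one member is a disagreement. The disagreement measure is therefore at least

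$$p(1-p)\Pr[\operatorname{Bin}(|x|-1,p)=t_1].$$

In the sparse regime this is of order $K^{-1/2}$.

For fixed $p$, put $n=|x|-1=(1+o(1))pK$. Then $|t_1-pn|\le1.01pD$. By Stirling's formula the binomial probability is at least

$$(2n)^{-1/2}\exp\Big(-(1+o(1))\frac{(t_1-pn)^2}{2p(1-p)n}\Big)\ge(2K)^{-1/2}e^{-1.03\,pJ(D)}.$$

Independently, with probability at least $3/4$, the number of ones of $y$ outside $x$ is within $\sqrt K+1$ of $p(K-|x|)$. Both members of the pair then have deviation at most $pD+aL+\sqrt K+3\le2D/3$. Since $p\le1/2$, this gives (4). The last assertion follows from binomial tail bounds, with $D$ a large multiple of $L$ when $p$ is fixed. ∎

The next lemma is a counting statement of the forbidden-intersection type studied by Frankl and Rödl [17]. It is proved in Appendix A.

**Lemma 4.2 (Hitting a prescribed count).** *Let $A,E\subseteq\{0,1\}^n$, where $n\in\{K-1,K-2\}$, and let $x,y$ be independent with law $\mu$. For all fixed $b\ge1$ and $\alpha>0$ there is a constant $c$ such that*

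$$\Pr[x\in A,\ y\in E,\ x\cdot y=t]\ge K^{-c}$$

*for every integer $t$, in each of the following cases:*

1. *$p\le1/2$ is fixed, $\mu(A),\mu(E)\ge K^{-b}$ and $|t-p^2K|\le bL$;*
2. *$p=\sqrt{\lambda/K}$, $\mu(A)\ge\alpha$, $\mu(E)\ge K^{-b}$ and $0\le t\le b$.*

### 4.3. Rigidity of the complete mixture

**Proposition 4.2 (Rigidity).** *In each regime, for every $b$ there is a $c$ with the following property. Let $\pi,\sigma$ be maps of $\{0,1\}^K$ to itself such that, for independent $x,y$ with law $\mu$,*

$$\Pr[\Phi(x\cdot y)\ne\Phi'(\pi(x)\cdot\sigma(y))]\le K^{-c}.$$

*In the biased and sparse regimes, assume also that $\mathbb E|\pi(x)|+\mathbb E|\sigma(y)|\le2pK+K^{-c}$. Then there is a permutation matrix $\boldsymbol P$ such that $\pi(x)=x\boldsymbol P$ and $\sigma(y)=y\boldsymbol P$ outside sets of measure $K^{-b}$.*

*Proof.* We may assume $b\ge7$. Put $\eta=K^{-b-2}$ and $\varepsilon=K^{-c}$, with $c$ large enough for the finitely many requirements below.

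*Step 1: the labels nearly preserve the measure.* Take a window of measure at least $1-K^{-b-4}$ from Lemma 4.1, with exponent $s$. Call $x$ *good* if it lies in this window and its row has error at most $\sqrt\varepsilon$. By Markov's inequality, the good set $G$ has complement of measure at most $2K^{-b-4}$. Two good rows with the same label are at distance at most $2\sqrt\varepsilon<K^{-s}$. Hence $\pi$ is injective on $G$. The same applies to columns.

If $p<1/2$, put $\vartheta=\ln((1-p)/p)$ and $\Delta=|\pi(x)|-|x|$. Injectivity gives

$$\mathbb E[\mathbf 1_Ge^{-\vartheta\Delta}]=\sum_{x\in G}\mu(\pi(x))\le1,$$

and therefore

$$\mathbb E[\mathbf 1_G(e^{-\vartheta\Delta}-1+\vartheta\Delta)]\le\mu(G^c)+\vartheta\big(\mathbb E\Delta+K\mu(G^c)\big).$$

Add the corresponding inequality for $\sigma$. The sum of the right sides is at most $O(K^{-b-3}\ln K)$. The integrand is nonnegative, and is bounded below by a positive constant when $\Delta\ne0$. We remove such patterns from the good sets.

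In all regimes, the good sets now have measure at least $1-\eta$. On them, $\pi$ and $\sigma$ are injective and preserve the measure of each point. For $p<1/2$ they also preserve weights.

*Step 2: rows collapse in pairs.* Fix $k$ and put $B=\{y:\sigma(y)_k=0\}$. Step 1 gives $|\mu(B)-(1-p)|\le\eta$. Call a good $x$ *paired* if there is a good $\tau x$ with $\pi(\tau x)=\pi(x)\oplus e_k$. Flipping one coordinate changes measure by a factor at most $1/p$, so the unpaired rows have measure at most $2\eta/p$. For paired $x$, the competing rows coincide on $B$. Hence

$$\mu\{y\in B:\Phi(x\cdot y)\ne\Phi(\tau x\cdot y)\}\le2\sqrt\varepsilon.\tag{5}$$

Let $U_l$ be the set of paired $x$ with $l\in x\setminus\tau x$. Let $E_l$ be the set of patterns on the coordinates other than $l$ whose two extensions both lie in $B$. For $x\in U_l$, the row $\tau x$ takes the same value on the two extensions. If the inner product with $x$ on the other coordinates is $t_1$, the row $x$ does not. So (5) gives

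$$\mu\{y\in E_l:x\cdot y=t_1\}\le2\sqrt\varepsilon/p\qquad(x\in U_l).\tag{6}$$

The next two steps find an index $l$ such that

$$\mu(U_l)\ge K^{-4}\quad\text{and}\quad\mu\big(B\,\triangle\,\{y:y_l=0\}\big)=O(\eta).\tag{7}$$

*Step 3: the biased and sparse regimes.* The paired rows with $\pi(x)_k=1$ have measure at least $p/2$. Each has $|x|=|\tau x|+1$ and so lies in some $U_l$. In the biased regime, choose $l$ with $\mu(U_l)\ge p/(2K)$.

In the sparse regime, only $O(1)$ of the sets $U_l$ are nonempty. Indeed, for $x\in U_l$ the event $x\cdot y=t_1$ on the other coordinates has probability at least a constant $c_1>0$. By (6), almost all of this event lies outside $E_l$. Since $\mu(B^c)=O(p)$, the extension with $y_l=0$ lies outside $B$ with probability $o(1)$. Thus $\mu(B^c\mid y_l=1)\ge c_1/2$. The coefficient of $\mathbf 1_{B^c}$ on $(y_l-p)/\sqrt{p(1-p)}$ then has square at least $pc_1^2/9$. These functions are orthonormal and $\mu(B^c)\le2p$, so Bessel's inequality allows at most $18/c_1^2$ such indices. We can therefore choose $l$ with $\mu(U_l)/p$ bounded below by a constant.

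In both regimes, Lemma 4.2 and (6) now force $\mu(E_l)<\eta$. Let $q_1$ be the probability that only the extension with $y_l=1$ lies in $B$, and $q_0$ the probability that neither does. Then

$$\mu(B)=1-p+p\,\mu(E_l)-(1-2p)q_1-(1-p)q_0.$$

It follows that $q_0+q_1=O(\eta)$, which proves (7).

*Step 4: the uniform regime.* Let $\mathcal L=\{l:\mu(U_l)\ge K^{-4}\}$. For $l\in\mathcal L$, Lemma 4.2 and (6) give $\mu(E_l)<\eta$. Since $\mu(B)=1/2+O(\eta)$, flipping such a coordinate changes membership in $B$, except with probability $O(\eta)$. Moreover, all rows outside a set of measure $O(K^{-3})$ are paired and satisfy $x\oplus\tau x\subseteq\mathcal L$.

After possibly exchanging $x$ and $\tau x$, each pair has one of the types below. Call a type, with specified indices, *frequent* if its rows $x$ have measure at least $K^{-4}$. There are $O(K^2)$ types, so some type is frequent. The indices of a frequent type lie in $\mathcal L$. In each case, $r$ is the inner product on the remaining coordinates.

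- **(a)** $x=\tau x+e_l$. For $y_l=1$, inequality (5) compares $\Phi(r+1)$ with $\Phi(r)$. If the type is frequent, Lemma 4.2 at the jump gives $\mu(B\cap\{y_l=1\})<\eta$. This proves (7).
- **(b)** $x=\tau x+e_l-e_m$. The same comparison occurs when $y_l\ne y_m$. If the type is frequent, $B$ is within $O(\eta)$ of $\{y_l=y_m\}$.
- **(c)** $x\setminus\tau x$ contains two coordinates $l,m$. Changing $(y_l,y_m)$ from $00$ to $11$ leaves $\tau x\cdot y$ unchanged and increases $x\cdot y$ by two. If the type is frequent, (5) and Lemma 4.2 at the *break* show that both extensions lie in $B$ with probability less than $\eta$. But flipping both coordinates preserves membership in $B$, except with probability $O(\eta)$. So $B$ is within $O(\eta)$ of $\{y_l\ne y_m\}$.

Suppose that no type (a) is frequent. By (b) or (c), membership in $B$ is then nearly determined by two coordinates $l,m$, so $\mathcal L=\{l,m\}$. Almost all rows with $x_l=x_m=1$ must therefore satisfy $\tau x=x-e_l-e_m$. For these rows and $(y_l,y_m)\ne(0,0)$, inequality (5) compares $\Phi(r)$ with $\Phi(r+1)$ or $\Phi(r+2)$. Lemma 4.2, at the jump and at the break, gives $\mu(B)\le1/4+O(\eta)$. This contradiction proves (7).

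*Step 5: the permutation.* For every $k$ we have found $l(k)$ with $\sigma(y)_k=y_{l(k)}$ outside measure $O(\eta)$. By Step 1, two different coordinates of $\sigma(y)$ disagree with probability at least $2p(1-p)-\eta$. Hence $l$ is a permutation, and $\sigma(y)=y\boldsymbol P$ outside measure $O(K\eta)$. By symmetry, $\pi(x)=x\boldsymbol P'$ outside measure $O(K\eta)$, for some permutation matrix $\boldsymbol P'$.

The paired rows for which $x$ or $\tau x$ is exceptional have measure $O(K\eta/p)<K^{-4}$. So some $x\in U_{l(k)}$ satisfies $(x\oplus\tau x)\boldsymbol P'=e_k$. As $l(k)\in x\oplus\tau x$, this gives $e_{l(k)}\boldsymbol P'=e_k$. Thus $\boldsymbol P'=\boldsymbol P$. ∎

### 4.4. From the complete mixture to the observed matrix

A competitor labels only the observed patterns. We extend its labels to all patterns by the sampling method of Goldreich, Goldwasser and Ron [18]. Values of $\Phi'$ that $\Phi$ never takes may be merged, so there are at most $(K+2)^{K+1}$ responses to consider. We write $x_i,y_j$ for the true patterns and $x_i',y_j'$ for their labels.

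*Proof of Theorem 4.2.* We first show that, for any fixed $b_1\ge1$, all but a fraction $K^{-b_1}$ of the column labels are correct. Choose $s$ from Lemma 4.1 for exceptional measure $K^{-b_1-1}$. Let $c_0\ge s+b_1+2$ be an exponent for which Proposition 4.2 has exceptional measure $K^{-s-1}$. Put $\varepsilon=K^{-2c_0-4}$. This will be the tolerance $K^{-c}$ of the theorem, and we require $N,M\ge K^3/\varepsilon^4$.

Let $\xi=0$ in the uniform regime and $\xi=\sqrt\varepsilon$ otherwise. Define

$$\Lambda(x,y;z,w)=\mathbf 1[\Phi(x\cdot y)\ne\Phi'(z\cdot w)]+\xi(|z|+|w|)\in[0,2].$$

With high probability $\omega(\boldsymbol W,\boldsymbol H)\le2pK+\varepsilon$. The average of $\Lambda(x_i,y_j;x_i',y_j')$ is then at most $2pK\xi+3\varepsilon$.

Draw $m=\lceil10K/\varepsilon^2\rceil$ of the labeled columns at random. By Hoeffding's inequality, some such list approximates within $\varepsilon$ the average over $j$ of $\Lambda(x,y_j;z,y_j')$, simultaneously for all $4^K$ pairs $(x,z)$. For every pattern $x$, let $\pi(x)$ minimize the average on this list, with ties broken in a fixed order. Replacing $x_i'$ by $\pi(x_i)$ increases the average loss by at most $2\varepsilon$.

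The pair $(\Phi',\pi)$ is specified by a response and $2m$ patterns. It thus belongs to a family that is independent of the sample and has size $\exp(O(K^2/\varepsilon^2))$. For each member put

$$g(y,w)=\mathbb E_x\Lambda(x,y;\pi(x),w),$$

and let $\sigma(y)$ minimize $g(y,\cdot)$. Hoeffding's inequality and a union bound give, with high probability, two estimates for all members at once:

- the average over $i$ of $\Lambda(x_i,y;\pi(x_i),w)$ is within $\varepsilon$ of $g(y,w)$, for all $y,w$;
- the average over $j$ of $g(y_j,\sigma(y_j))$ is within $\varepsilon$ of its expectation.

Consequently,

$$\frac1M\sum_jg(y_j,y_j')\le2pK\xi+6\varepsilon,\qquad \mathbb E\,g(y,\sigma(y))\le2pK\xi+7\varepsilon.\tag{8}$$

Both right sides are at most $K^{-c_0}$. When $\xi>0$, the second inequality also gives $\mathbb E|\pi(x)|+\mathbb E|\sigma(y)|\le2pK+7\xi$. Proposition 4.2 applies, so $\pi(x)=x\boldsymbol P$ outside measure $K^{-s-1}$.

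If $y_j$ is $K^{-s}$-separated and $y_j'\ne y_j\boldsymbol P$, then $g(y_j,y_j')\ge K^{-s}/2$. By (8), such columns form a fraction at most $2K^{-b_1-2}$. With high probability the non-separated columns form a fraction at most $2K^{-b_1-1}$. This proves the claim about columns.

For the rows, choose $s'$ from Lemma 4.1 for exceptional measure $K^{-b-1}$, and use the claim with $b_1=\max(b,s'+1)$. Another union bound shows that, with high probability,

$$\Big|\frac1M\#\{j:\Phi(x\cdot y_j)\ne\Phi'(z\cdot y_j)\}-\mu\{y:\Phi(x\cdot y)\ne\Phi'(z\cdot y)\}\Big|\le\varepsilon\tag{9}$$

for all $x,z,\Phi'$, and likewise with rows and columns exchanged. A $K^{-s'}$-separated row with $x_i'\ne x_i\boldsymbol P$ therefore has errors in a fraction at least $K^{-s'}-\varepsilon-K^{-b_1}\ge K^{-s'}/2$ of its entries. Such rows form a fraction at most $2\varepsilon K^{s'}\le K^{-b-1}$. The non-separated rows add at most $2K^{-b-1}$, with high probability. ∎

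*Proof of Theorem 4.1.* Consider an exact competitor, with no larger $\omega$ in the biased and sparse regimes. For any fixed $s$, apply Theorem 4.2 with $b=s+1$, and reorder the competitor so that $\boldsymbol P$ is the identity. By (9), a wrong label on a $K^{-s}$-separated row or column would cause an error. All these labels are therefore correct.

In the sparse regime, Chernoff's bound shows that with high probability all $N+M$ patterns have weight in $[pK/2,2pK]$. Lemma 4.1 then finishes the proof.

For fixed $p$, we obtain that all patterns of deviation at most $D_0$ are correctly labeled. Let $n_+=\max(N,M)$ and $n_-=\min(N,M)$, and define $D_*$ by $J(D_*)=1.1\ln n_+$. For large $C$ we have $D_0\le D_*\le K^{2/3}$. Since

$$\Pr[\operatorname{dev}(x)>D_*]\le2e^{-(1-o(1))J(D_*)},$$

all observed patterns have deviation at most $D_*$ with high probability.

Put $D_{h+1}=\min(3D_h/2,D_*)$. For each $D$ in this sequence, the set in (4) has measure at least

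$$K^{-1}n_+^{-0.605}\ge K^{-1}n_-^{-0.91}.$$

It contains no observed column pattern with probability at most $\exp(-n_-^{0.09}/K)\le e^{-K^2}$, when $C\ge34$. There are $e^{O(K\ln K)}$ choices of $D,x,z,\Phi'$. So, with high probability, each of these sets contains an observed column pattern, and also an observed row pattern.

Suppose all labels of deviation at most $D_h$ are correct. A wrong label of deviation at most $D_{h+1}$ would then cause an error against one of them. Induction on $h$ shows that every label is correct. ∎

## 5. Estimation in the presence of XOR noise

Suppose now that $\Phi$ is binary-valued and that we observe $\widetilde{\boldsymbol X}=\boldsymbol X\oplus\boldsymbol N$, as in [1]. The entries of $\boldsymbol N$ are independent Bernoulli($\rho$) variables, independent of the factors, with $\rho<1/2$ fixed. Put $n=\min(N,M)$ and consider

$$\min_{\Phi',\boldsymbol W',\boldsymbol H'}\ \frac1{NM}\big\|\widetilde{\boldsymbol X}-\Phi'(\boldsymbol W'\boldsymbol H'^{\mathsf T})\big\|_{\mathsf F}^2+\frac{\omega(\boldsymbol W',\boldsymbol H')}{\sqrt n},\tag{10}$$

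over binary responses and binary factors with $K$ columns. This criterion uses neither $\Phi$, $p$ nor $\rho$.

**Corollary 5.1 (Recovery under noise).** *In each regime, for every $b\ge1$ there is a $C$ such that the following holds with high probability when $N,M\ge K^C$. Every global minimizer of (10) recovers all but a fraction $K^{-b}$ of the rows of $\boldsymbol W$ and $\boldsymbol H$, up to a common column permutation.*

*Proof.* Put $\gamma=1-2\rho$ and $T=3(N+M)K/\gamma$. Suppose a candidate differs from $\boldsymbol X$ in $d$ entries. Its squared error minus that of the true triple is a sum of $d$ independent signs with mean $\gamma$. By Hoeffding's inequality, this is below $\gamma d/2-T$ with probability at most $e^{-\gamma T}$. There are $2^{(N+M)K+K+1}$ candidates. Hence, with high probability, every minimizer satisfies

$$\frac{\gamma d}{2NM}+\frac{\omega(\boldsymbol W',\boldsymbol H')-\omega(\boldsymbol W,\boldsymbol H)}{\sqrt n}\le\frac{6K}{\gamma n}.$$

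Since $0\le\omega\le2K$, both $d/(NM)$ and the excess of $\omega$ are at most $O(K/\sqrt n)$. Theorem 4.2 applies for large $C$. ∎

## 6. Conclusions

The sources of a binary post-nonlinear mixture can be identified without knowing the response, even when it returns a single bit. We classified the exceptions for complete factors, and for random factors of fixed density $p\le1/2$ at polynomial size. In the latter setting, and with the sparsest decomposition chosen when $p<1/2$, identification fails only if the response is constant near the typical count, or if the sources are uniform and the response is a parity there. Sparse Boolean mixtures are identified by the same rule.

Several questions remain. The optimal exponent in Theorem 4.1 is unknown, and for a known OR response the size range of [8] is much better than ours. We do not know whether the sparsity rule can be dropped for $p<1/2$ when the response is not a parity. Finally, (10) is a combinatorial problem, and it would be useful to know which responses admit efficient blind recovery.

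## Appendix A. Proof of Lemma 4.2

*The case $p=1/2$.* We work in any large dimension $n$, with densities at least $n^{-b}$ and $|t-n/4|\le b\ell$, where $\ell=\sqrt{n\ln n}$. Discard the patterns whose weight is farther than $b\ell$ from $n/2$, and keep the most common remaining weight in each set. We may thus assume that $A$ and $E$ have constant weights $s,s'$ and densities at least $n^{-b-2}$. Then $x\cdot y=t$ exactly when

$$|x\oplus y|=h:=s+s'-2t.$$

Here $|h-n/2|\le4b\ell$, so $q:=2^{-n}\binom nh\ge n^{-O(1)}$.

Put $f=\mathbf 1_A/\mu(A)$ and $g=\mathbf 1_E/\mu(E)$, with Fourier coefficients taken with respect to $\chi_S(z)=(-1)^{|S\cap z|}$. Let $\kappa_d$ be the mean of $\chi_S$ on the patterns of weight $h$, for $|S|=d$. Fourier inversion gives

$$\Pr\big[\,|x\oplus y|=h\ \big|\ x\in A,\ y\in E\,\big]=q\sum_{d=0}^n\kappa_d\beta_d,\qquad\beta_d=\sum_{|S|=d}\hat f(S)\hat g(S).\tag{11}$$

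Since $s+s'+h$ is even, $\kappa_{n-d}\beta_{n-d}=\kappa_d\beta_d$. The terms $d=0$ and $d=n$ each equal one. We show that the others sum to $o(1)$.

Parseval's identity gives

$$\kappa_d^2\le\Big(q\binom nd\Big)^{-1},\qquad\sum_d|\beta_d|\le\|f\|_2\|g\|_2\le n^{b+2}.$$

For a sufficiently large constant $d_0$, the terms with $d_0\le d\le n-d_0$ therefore sum to $o(1)$.

For $1\le d<d_0$, the number $\binom nd\kappa_d$ is the coefficient of $w^d$ in

$$(1-w)^h(1+w)^{n-h}=(1-w^2)^{\min(h,n-h)}(1\pm w)^{|n-2h|}.$$

Hence $\kappa_d=O((\ell/n)^d)$. The hypercontractive inequality [19, Chapter 9] states that $\sum_S\theta^{|S|}\hat f(S)^2\le\|f\|_{1+\theta}^2$ for $0\le\theta\le1$. With $\theta=1/\ln n$, the right side is at most $\mu(A)^{-2\theta}=O(1)$. The same holds for $g$, so $|\beta_d|=O((\ln n)^d)$. These terms are also $o(1)$. Thus (11) is at least $q$, and the unconditional probability is at least $n^{-2b-4}q$.

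*Fixed $p<1/2$.* Generate $x$ by masking a uniform pattern with a Bernoulli($2p$) pattern, and generate $y$ independently in the same way. Let $I$ be the intersection of the two masks. Condition on both masks and on the uniform bits outside $I$. The restrictions of $x,y$ to $I$ are then independent and uniform, and their inner product is $x\cdot y$.

The product of the conditional densities of $A$ and $E$ has expectation at least $K^{-2b}$. It is therefore at least $K^{-2b}/2$ with probability at least $K^{-2b}/2$. By Hoeffding's inequality, $\big||I|-4p^2n\big|\le2bL$ except with probability $K^{-2b}/4$. When both events hold, the uniform case applies in dimension $|I|=\Theta(K)$, with a larger constant $b$. Averaging proves case 1.

*The sparse case.* Draw $y_1,\dots,y_m$ independently from $\mu$ conditioned on $E$, where $m$ is a large constant. With probability $1-o(1)$, all weights lie in $[pK/2,2pK]$ and all pairwise intersections have size at most $K^{1/4}$. Indeed, the failure probabilities before conditioning are smaller than every power of $K$.

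Fix such a list. A random $x$ misses all pairwise intersections with probability $1-o(1)$. The remaining parts of the $y_i$ are disjoint, so their inner products with $x$ are independent. Each equals $t$ with probability at least a constant $c_1>0$ that does not depend on $m$. Choose $m$ with $(1-c_1)^m<\alpha/3$. Then, with probability at least $\alpha/2$, the pattern $x$ lies in $A$ and $x\cdot y_i=t$ for some $i$. By symmetry in $i$, the probability in the lemma is at least $\alpha\mu(E)/(2m)\ge K^{-b-1}$. ∎
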